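\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\bR{\mathbf{R}}
\def\bE{\mathbf{E}}
\def\nuc{{\rm nuc}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Solving Affine Variational Inequalities at the Mirror Prox Rate\\ on Domains without Good Proximal Setups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First order methods for monotone variational inequalities attain a nearly dimension-free $O(1/N)$ rate when the domain carries a strongly convex function of small variation. Boxes, spectral norm balls and many combinatorial polytopes carry no such function. We show that for affine monotone operators, and for their sums with smooth gradient fields, strong convexity can be replaced with unconditionality of martingale differences (UMD). In every norm with UMD constant $\beta$, and on every convex compact subset of its unit ball, a deterministic method using only values of an affine operator with Lipschitz constant $L$ converges at the rate $O(\beta^4L/N)$. The method is based on a {\sl coupling function}, a convex function on the product of the unit ball and the dual unit ball which does not depend on the operator. We develop a calculus of these functions and construct them explicitly, with polylogarithmic variation, for all unitarily invariant matrix norms, all symmetric norms, and maxima of $\ell_1$ and nuclear norms. The rate $1/N$ is optimal on high-dimensional $\ell_p$ balls, $2\le p\le\infty$. Some assumption on the geometry is unavoidable: on a certain $n$-dimensional polytope, constant accuracy already requires of order $(n/\ln n)^{1/5}$ values of a skew-symmetric operator.
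\end{abstract}

\section{Introduction}
The Conditional Gradient algorithm minimizes a smooth convex function over any convex compact set at the rate $O(1/N)$, and the smoothness may be measured in whatever norm suits the set \cite{Jaggi,GN}. For variational inequalities (v.i.'s) with monotone operators, geometry matters much more. Mirror Prox \cite{MP} also converges as $O(1/N)$, but its efficiency estimate is proportional to the variation of a strongly convex {\sl distance-generating function} (d.-g.f.) on the domain. On the unit $\ell_p$ ball in $\bR^n$, $p>2$, every d.-g.f. has variation at least $n^{1-2/p}/2$. On the box and on the spectral norm ball, the estimate thus grows linearly with $n$.

Juditsky and Nemirovski \cite{JN} proposed to treat domains of ``difficult geometry'' by combining a Linear Minimization Oracle (LMO) for the domain with a Fenchel-type representation of the operator. This moves the need for a d.-g.f. to an auxiliary domain. For an affine operator, the resulting bound is good when the user can supply a factorization of the operator through a space with a good d.-g.f. This leaves a basic question. {\sl How fast can an affine v.i. on a difficult domain be solved when all we have are the values of the operator and a bound on its norm?}

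We show that on a very wide family of domains the answer is the Mirror Prox rate, up to logarithmic factors in the dimension. The relevant characteristic of the norm is its UMD constant. For example, for {\sl any} two unitarily invariant norms $\|\cdot\|_a$, $\|\cdot\|_b$ on $n\times n$ matrices, the problem
\begin{equation}\label{fit}
\min_{\|v\|_a\le1}\|\mathcal{A}v-b\|_b,\qquad \|\mathcal{A}v\|_b\le\|v\|_a\ \ \forall v,
\end{equation}
can be solved to accuracy $\epsilon$ with ${\rm polylog}(n)/\epsilon$ applications of $\mathcal A$ and $\mathcal A^*$. The result also covers sums of affine operators and smooth gradient fields. These are exactly the operators which the calculus of \cite{JN} generates from affine operators and smooth gradient fields.

Several special cases were understood before. When one of the two domains of a bilinear game has a good d.-g.f., smoothing followed by Conditional Gradient needs of order $1/\epsilon^2$ steps \cite{Lan}; see also \cite{CJN}. Direct extensions of Conditional Gradient to saddle points and v.i.'s are studied in \cite{GJL,Hough}, with polynomial rates under additional assumptions. The closest predecessor of this paper is Sherman's {\sl area convexity} \cite{Sher}, which gives the rate $O(\ln n/N)$ for box--simplex games and applies to some of their block versions. It was analyzed further in \cite{CST,JT} and extended in \cite{JT} to box--spectrahedron games. Those regularizers are built for the problem at hand from absolute values of its data, which must be accessible and which enter the bounds. To the best of our knowledge, no general geometric condition behind these results was known, and no nearly dimension-free $1/N$ rate was available for (\ref{fit}) with general norms.

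We borrow several ideas. Our three-point inequality is modeled on area convexity, and the unequal stepsizes come from \cite{Sher,JT}. The construction of convex functions from martingale inequalities is Burkholder's method \cite{Bur81,Bur84}. Kalton, Konyagin and Vesel\'y \cite{KKV} related the UMD property to quadratic forms which are differences of convex functions. Foster, Rakhlin and Sridharan \cite{ZZ} used Burkholder functions and auxiliary signs for adaptive online learning. The gradient field is handled by the standard averaging device \cite{CLO}.

The paper is structured as follows. Section \ref{sec:prel} fixes the problem and recalls the UMD property. Section \ref{sec:coup} introduces coupling functions, their calculus and the basic examples. Section \ref{sec:main} presents the algorithm and our main result, Theorem \ref{thm:main}. Section \ref{sec:low} gives lower complexity bounds, and Section \ref{sec:ill} works out examples. The longer proofs are in the appendix.

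\section{Preliminaries}\label{sec:prel}
\paragraph{The problem and the accuracy measure.}
Let $E$ be a Euclidean space with a norm $\|\cdot\|$, not necessarily the Euclidean one. Let $\|\cdot\|_*$ be the conjugate norm, and let $B$, $B_*$ be the two unit balls. We are given a nonempty convex compact set $X\subset B$ and an operator
\begin{equation}\label{oper}
\Phi(x)=H(x)+\nabla\psi(x),\qquad H(x)=Sx+a .
\end{equation}
Here $\ip{Sx}{x}\ge0$ and $\|Sx\|_*\le L\|x\|$ for all $x\in E$, with $L>0$. The function $\psi$ is convex, and $\|\nabla\psi(x)-\nabla\psi(x')\|_*\le M\|x-x'\|$ on $X$. A method knows $X,L,M$ and can evaluate $H$ and $\nabla\psi$. We measure the inaccuracy of $\widehat x\in X$ by
\[
\epsilon(\widehat x)=\max_{x\in X}\big[\ip{H(x)}{\widehat x-x}+\psi(\widehat x)-\psi(x)\big]\ \ge0 .
\]
By convexity of $\psi$, this is at least the dual gap $\max_{x\in X}\ip{\Phi(x)}{\widehat x-x}$ used in \cite{JN}. A special case is the saddle point problem
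\[
\min_{v\in V}\max_{w\in W}\ \psi_1(v)+\ip{w}{\mathcal Av-b}-\psi_2(w),
\]
where $X=V\times W$, $H(v,w)=[\mathcal A^*w;\,b-\mathcal Av]$ and $\psi=\psi_1+\psi_2$. In this case $\epsilon(\widehat x)$ is exactly the duality gap.

We write $\|\cdot\|_\nuc$ and $\|\cdot\|_{2,2}$ for the nuclear and the spectral norm, and $O(1)$ for absolute constants.

\paragraph{The UMD constant.}
The UMD constant of $\|\cdot\|$ is the smallest $\beta$ such that
\begin{equation}\label{umd}
\bE\Big\|\sum_t\lambda_td_t\Big\|^2\le\beta^2\,\bE\Big\|\sum_td_t\Big\|^2
\end{equation}
for all finite martingale difference sequences $\{d_t\}$ in $E$ and all deterministic $\lambda_t\in[-1,1]$. We use two standard facts \cite[Chapters 4, 5]{HNVW}. Conjugate norms have the same UMD constant. For $1<p<\infty$, the UMD constants of the $\ell_p$ and Schatten-$p$ norms are bounded by a quantity depending only on $p$.

\section{Coupling Functions}\label{sec:coup}
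\subsection{Outline}
The error of an extragradient method for $H$ is a sum $\sum_t\ip{Sd_t}{d_t'}$, where $d_t,d_t'$ are displacements made at step $t$. The usual analysis bounds each term by $L\|d_t\|\|d'_t\|$ and pays for it with strong convexity. On a box this is wasteful, since different steps can move different coordinates.

Since $S$ is linear, with independent random signs $\sigma_t$ we have
\[
\sum_t\ip{Sd_t}{d_t'}=\bE\Big\langle S\sum_t\sigma_td_t,\ \sum_t\sigma_td_t'\Big\rangle .
\]
So it suffices to keep two {\sl signed sums} of displacements bounded. A norm is a maximum over $B_*$. We therefore add two variables ranging over $B_*$, whose task is to measure these sums, and regularize them jointly with $x$. This requires a convex function on $B\times B_*$ which controls the duality pairing. It need not be strongly convex in $x$.

\subsection{The construction}
\begin{definition}
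Let $P,Q\subset E$ be convex compact sets. A bounded lower semicontinuous convex function $\omega$ on $P\times Q$ {\sl couples} $(P,Q)$ if for all $p_i=(x_i,u_i)\in P\times Q$, $i=0,1,2$,
\begin{equation}\label{tri}
|\ip{u_1-u_0}{x_2-x_0}|\le\omega(p_0)+\omega(p_1)+\omega(p_2)-3\,\omega\Big(\frac{p_0+p_1+p_2}{3}\Big).
\end{equation}
The {\sl size} of $\omega$ is $\sup\omega-\inf\omega$. A {\sl coupling function for the norm} $\|\cdot\|$ is a function which couples $(B,B_*)$.
\end{definition}
A coupling function for a norm has size at least 1: take $p_1=p_2=-p_0=(x,u)$ with $\ip ux=1$. We have two criteria for (\ref{tri}).

\begin{lemma}\label{lem:par}
Let $\omega$ be bounded, lower semicontinuous and convex on $P\times Q$. Assume that
\begin{equation}\label{par}
|\ip{v}{h'}|\le\frac14\sum_{\pm,\pm}\omega(p\pm q\pm q')-\omega(p),\qquad q=(h,v),\ q'=(h',v'),
\end{equation}
whenever the four points $p\pm q\pm q'$ belong to $P\times Q$. Then $8\omega$ couples $(P,Q)$.
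\end{lemma}
\noindent{\bf Proof.} The barycenter of $p_0,p_1,p_2$ is in the relative interior of their convex hull. Subtract from $\omega$ an affine function which supports it on this hull at the barycenter. We get a convex function $W\ge0$ on the hull, and the right hand side of (\ref{tri}) equals $\sum_iW(p_i)$. Apply (\ref{par}) with $q=(p_1-p_0)/4$, $q'=(p_2-p_0)/4$ and $p=p_0+q+q'$. The four points are $p_0$ and the midpoints of the three sides, so
\[
\tfrac1{16}|\ip{u_1-u_0}{x_2-x_0}|\le\tfrac14\big[2W(p_0)+W(p_1)+W(p_2)\big]\le\tfrac12{\textstyle\sum_i}W(p_i).\eqno\square
\]

\begin{lemma}\label{lem:burk}
Let $P\subset E$ be convex and compact, and let $\phi(z,y)$ be twice continuously differentiable near $P\times E$. Assume that for every $(z,y)\in P\times E$ there is a positive semidefinite quadratic form $\mathfrak a$ on $E$ such that
\begin{equation}\label{burk}
D^2\phi(z,y)[(h,k),(h,k)]\le\mathfrak a(k)-\mathfrak a(h)\quad\forall h,k\in E.
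\end{equation}
Assume also that on $P\times E$ the function $\phi(z,y)-\|y\|$ takes values in a segment of length $\Delta$. Then
\[
\omega(z,u)=16\sup_{y\in E}\,[\ip uy-\phi(z,y)]
\]
couples $(P,B_*)$ and has size at most $16\Delta$.
\end{lemma}
The next statement identifies the geometric property behind the definition.
\begin{proposition}\label{prop:umd}
A norm with UMD constant $\beta$ has a coupling function of size at most $128\beta^2$. Conversely, if a norm has a coupling function of size $\Omega$, then $\bE\|\sum_t\lambda_t(f_t-f_{t-1})\|\le\Omega$ for every finite dyadic martingale $\{f_t\}$ with values in $B$ and all $\lambda_t=\pm1$.
\end{proposition}
The converse is the $L^\infty\to L^1$ form of (\ref{umd}). Lemma \ref{lem:burk} and Proposition \ref{prop:umd} are proved in Sections \ref{app:burk} and \ref{app:umd}. The function in Proposition \ref{prop:umd} is a supremum over martingales and is not meant to be computed. Explicit functions come from the following calculus.

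\subsection{Calculus of coupling functions}
\subsubsection{Duality}
If $\omega(x,u)$ couples $(P,Q)$, then $(u,x)\mapsto\omega(x,u)$ couples $(Q,P)$: exchange $p_1$ and $p_2$ in (\ref{tri}). Thus {\sl a norm and its conjugate are equally good}. This has no counterpart for d.-g.f.'s.

\subsubsection{Linear substitution}
Let $\omega$ couple $(P,Q)$, let $A:E\to E'$ be linear, and let convex compact sets $P',Q'\subset E'$ satisfy $P'\subset AP$ and $A^*Q'\subset Q$. Then
\[
\omega'(x',u')=\min\{\omega(x,A^*u'):\ x\in P,\ Ax=x'\}
\]
couples $(P',Q')$, and the size does not increase. Indeed, $\omega'$ is convex and lower semicontinuous. Given three points, apply (\ref{tri}) to the three minimizers. The left hand side is unchanged, and the average of the minimizers is feasible in the problem defining $\omega'$ at the barycenter.

Applying this rule to the pair $(B_*,B)$ and using duality, we see that a coupling function for $\|\cdot\|$ yields one of no larger size for $x\mapsto\|Cx\|$, for every injective linear $C$.

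\subsubsection{Direct sums}
If $\omega_j$ couples $(P_j,Q_j)$, then $\sum_j\omega_j(x_j,u_j)$ couples $(\prod_jP_j,\prod_jQ_j)$, and the sizes add up. By restriction we get coupling functions for the norms $\max_j\|x_j\|_{(j)}$ and $\sum_j\|x_j\|_{(j)}$.

\subsubsection{Equivalent norms}
If $\omega$ is a coupling function for $\|\cdot\|$ and $\|x\|\le\|x\|'\le c\|x\|$ for all $x$, then the restriction of $c\,\omega(x,u/c)$ is a coupling function for $\|\cdot\|'$.

\subsubsection{The uniform norm}
For $\phi=\eta^{-1}\ln\sum_je^{\eta\phi_j}$ and $\pi_j=e^{\eta(\phi_j-\phi)}$, the derivatives along any direction satisfy
\begin{equation}\label{soft}
\sum_j\pi_jD^2\phi_j\ \le\ D^2\phi\ \le\ \sum_j\pi_j\big[D^2\phi_j+\eta(D\phi_j)^2\big].
\end{equation}
Let $P=[-1,1]^n$ and $\eta=1/5$, and take as $\phi_j$ the $2n$ functions $\pm y_i-x_i^2$:
\begin{equation}\label{cube}
\phi(x,y)=5\ln\sum_{i=1}^n2\cosh(y_i/5)\,e^{-x_i^2/5}.
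\end{equation}
The bracket in (\ref{soft}) is at most $-2h_i^2+\frac15(2k_i^2+8h_i^2)=\frac25(k_i^2-h_i^2)$, so (\ref{burk}) holds. Also $-1\le\phi(x,y)-\|y\|_\infty\le5\ln(2n)$. By Lemma \ref{lem:burk}, the norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ have coupling functions of size at most $16(1+5\ln(2n))$.

\subsubsection{Maxima of nuclear norms}
\begin{proposition}\label{prop:nuc}
The norm $\max_{j\le m}\|x_j\|_\nuc$ on $(\bR^{n\times n})^m$ has an explicit coupling function of size at most $O(1)[\ln^2(2n)+\ln^3(2n)\ln m]$.
\end{proposition}
The function is given in Section \ref{app:nuc}. With $m=1$ and duality, this covers the spectral norm. By linear substitution it covers all norms of the form $\max_j\|C_jx\|_\nuc$ or $\max_j\|C_jx\|_1$, and their conjugates.

\subsubsection{Unitarily invariant and symmetric norms}
Let $\|\cdot\|$ be a unitarily invariant norm on $\bR^{n\times n}$. Let $c_k$ be the norm of a rank $k$ orthoprojector, and let $\|x\|_{[k]}$ be the sum of the $k$ largest singular values of $x$. Put $\|x\|'=\max_k(c_k/k)\|x\|_{[k]}$, where $k\le n$ runs through the powers of 2. We have the standard estimate
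\[
\|x\|'\le\|x\|\le(1+\log_2n)\|x\|'.
\]
For the first inequality, drop all but the $k$ largest singular values and average the remaining ones. For the second, split the singular values into groups with indices in $[k,2k)$.

The conjugate of $\|\cdot\|_{[k]}$ is $\max[\|u\|_{2,2},\|u\|_\nuc/k]$, so $\|\cdot\|_{[k]}$ has a coupling function of size $O(1)\ln^2(2n)$. By the rules above, {\sl every unitarily invariant norm has an explicit coupling function of size $O(1)\ln^4(2n)$}. Restricting to diagonal matrices gives the same for every symmetric norm on $\bR^n$, that is, a norm invariant under permutations and sign changes of coordinates.

\section{Main result}\label{sec:main}
\begin{theorem}\label{thm:main}
In the situation of Section \ref{sec:prel}, let $\|\cdot\|$ have a coupling function $\omega$ of size at most $\Omega$. For every $N\ge1$, the deterministic algorithm below evaluates $H$ at $2N$ points of $X$ and $\nabla\psi$ at $N$ points of $X$, and returns $\widehat x_N\in X$ with
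\begin{equation}\label{rate}
\epsilon(\widehat x_N)\le\frac{1152\,L\,\Omega^2+8M\ln(eN)}{N}.
\end{equation}
\end{theorem}
The proof is in Section \ref{app:main}.

\subsection{The algorithm}
Put
\[
\gamma=\big[288L\Omega+2M\ln(eN)/\Omega\big]^{-1},\qquad\delta=\frac{\Omega}{2N},\qquad Z=X\times B_*\times B_* .
\]
Points of $Z$ are written $p=(x,u^1,u^2)$. The algorithm maintains four vectors $G_t,y_t^1,y_t^2,s_t$, all zero at $t=0$. They define the convex function
\[
\Lambda_t(p)=\gamma\ip{G_t}{x}+\sum_{i=1,2}\big[\omega(x,u^i)-\tfrac14\ip{u^i}{y^i_t}\big].
\]
A {\sl $\delta$-minimizer} of a function is a point of $Z$ where its value is within $\delta$ of the minimum over $Z$. Step $t=1,\dots,N$ is as follows.
\begin{enumerate}
\item Find a $\delta$-minimizer $p_t=(x_t,u_t^1,u_t^2)$ of $\Lambda_{t-1}$. Set
\[
\underline x_t=\frac{x_1'+\dots+x'_{t-1}+x_t}{t},\qquad g_t=H(x_t)+\nabla\psi(\underline x_t).
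\]
\item Find a $\delta$-minimizer $p_t'$ of $\Lambda_{t-1}(p)+4\gamma\ip{g_t}{x}$, with $x$-component $x_t'$. Set $g_t'=H(x_t')+\nabla\psi(\underline x_t)$.
\item Find a $\delta$-minimizer $p_t''$ of $\Lambda_{t-1}(p)+2\gamma\ip{g'_t}{x}$, with $x$-component $x_t''$. Set $d_t^1=x_t'-x_t$ and $d_t^2=x_t''-x_t$.
\item Choose $\sigma_t=\pm1$ so that $\sigma_tr_t\le0$, where
\[
r_t=\gamma\big[\ip{s_{t-1}}{d_t^2-d_t^1}+\ip{g_t'-g_t}{y^2_{t-1}-y^1_{t-1}}\big]+\tfrac14\sum_{i=1,2}\ip{u_t^i}{d_t^i}.
\]
\item Set $G_t=G_{t-1}+g_t'$, $\ y_t^i=y_{t-1}^i+\sigma_td_t^i$ for $i=1,2$, and $s_t=s_{t-1}+\sigma_t(g_t'-g_t)$.
\end{enumerate}
The approximate solution after $t$ steps is $\widehat x_t=\frac1t\sum_{\tau\le t}x'_\tau$.

\subsection{Summary}
Theorem \ref{thm:main} and Section \ref{sec:coup} give the following.
\begin{corollary}\label{cor}
On every convex compact $X\subset B$, $N$ steps ensure
\[
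\epsilon(\widehat x_N)\le O(1)\,\frac{KL+M\ln(eN)}{N},
\]
where $K=\beta^4$ and $\beta$ is the UMD constant of $\|\cdot\|$. For the $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, this bound does not depend on the dimension. With explicit coupling functions one can take the following values of $K$, both for the listed norms and for their conjugates:
\begin{center}
\begin{tabular}{l|l}
norm&$K$\\ \hline
$\|\cdot\|_\infty$ on $\bR^n$&$\ln^2(2n)$\\
spectral norm on $\bR^{n\times n}$&$\ln^4(2n)$\\
any symmetric norm on $\bR^n$ or unitarily invariant norm on $\bR^{n\times n}$&$\ln^8(2n)$\\
$\max_{j\le m}\|C_jx\|_1$ or $\max_{j\le m}\|C_jx\|_\nuc$, with $C_jx\in\bR^n$ or $\bR^{n\times n}$&$\ln^6(2n)\ln^2(2m)$
\end{tabular}
\end{center}
For a product of two such domains, $K$ is the sum of the two values.
\end{corollary}
These bounds count evaluations of the operator. Each step also solves three auxiliary convex programs. The operator enters them only through vectors which are already computed, and the accuracy $\delta=\Omega/(2N)$ suffices. Their cost depends on $X$ and $\omega$; for the matrix norms, our $\omega$ involves eigenvalue decompositions. The proof uses the linearity of $S$, and we make no claim for general Lipschitz monotone operators.

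\section{Lower complexity bounds}\label{sec:low}
The rate in Corollary \ref{cor} cannot be improved on high-dimensional $\ell_p$ balls with $p\ge2$. Moreover, no nearly dimension-free bound holds for all norms.
\begin{theorem}\label{thm:low}
Let $T\ge2$. In each of the two cases below, let $X=B$. For every deterministic method which evaluates $H$ at $T-1$ points of $\bR^n$ and returns $\widehat x\in X$, there is a problem {\rm(\ref{oper})} with $\psi=0$, $S=-S^*$ and $L=1$ on which the stated bound holds.
\begin{enumerate}
\item[{\rm(i)}] For $\|\cdot\|=\|\cdot\|_p$, $2\le p\le\infty$, and $n\ge T(T+1)$: $\ \epsilon(\widehat x)\ge1/(2T)$.
\item[{\rm(ii)}] For $n\ge2$ with $n\ge10^4\,T^5\ln n$, and a polyhedral norm on $\bR^n$ depending only on $n$ and $T$: $\ \epsilon(\widehat x)\ge3/5$.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{app:low}. Part (i) adapts the usual chain construction \cite{Nem92,OX}. In part (ii) the domain is known to the method in advance, so the bound holds with any number of LMO calls. Conditional Gradient minimizes smooth convex functions over this very domain at the rate $O(1/N)$. Thus its independence of geometry has no analogue for affine v.i.'s.

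\section{Illustration}\label{sec:ill}
\paragraph{Subsets of the box given by an LMO.}
Let $X\subset[-1,1]^n$ be given by an LMO; examples are the convex hulls of families of 0/1 vectors. Let $L$ and $M$ be measured from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Take the coupling function generated by (\ref{cube}), with $\Omega=16(1+5\ln(2n))$.

The function $\phi(x,\cdot)$ is convex, and its gradients lie in $B_*$. Hence the minimum of $\Lambda_t$ over $u^i$ is attained at $u^i=\nabla_y\phi(x,y_t^i/64)$, and every auxiliary problem takes the form
\[
\min_{x\in X}\ \big[\ip cx-16\,\phi(x,y^1/64)-16\,\phi(x,y^2/64)\big].
\]
This objective is convex, and its gradient costs $O(n)$ operations. By the left inequality in (\ref{soft}), the gradient is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$ with constant 64. Conditional Gradient therefore finds a $\delta$-minimizer in $O(1)(1+N/\Omega)$ LMO calls \cite{Jaggi}.

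For $\psi=0$ and $\epsilon\le L$, an $\epsilon$-solution thus costs
\[
O(1)\,\frac{L\ln^2(2n)}{\epsilon}\ \hbox{ values of $H$}\qquad\hbox{and}\qquad O(1)\,\frac{L^2\ln^3(2n)}{\epsilon^2}\ \hbox{ LMO calls}.
\]
The number of LMO calls has the same order in $\epsilon$ as in \cite{JN}. Here it is obtained in the uniform norm, with no representation of the operator.

\paragraph{Matrix fitting.}
Problem (\ref{fit}) is a bilinear game on the product of the unit balls of $\|\cdot\|_a$ and of the conjugate of $\|\cdot\|_b$. For the maximum of these two norms we have $L\le2$. So $O(1)\ln^8(2n)/\epsilon$ applications of $\mathcal A$ and $\mathcal A^*$ suffice. If each of the two norms is nuclear or spectral, $\ln^8$ improves to $\ln^4$. The example in \cite{JN} is spectral norm fit over the nuclear norm ball, where both domains have good d.-g.f.'s. In the other three combinations, at least one domain has none.

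\paragraph{Games on matchings.}
Let each of two players choose a matching in a bipartite graph with at most $n$ vertices. Let the payoff $\ip w{\mathcal Av}$ have nonnegative coefficients and be at most 1 on all pairs of matchings. Equip the edge space with the norm $\max_i\sum_{e\ni i}|x_e|$, where $i$ runs through the vertices. The nonnegative part of its unit ball is the matching polytope, so $L\le2$. Hence $O(1)\ln^8(2n)/\epsilon$ payoff vectors suffice to find an $\epsilon$-equilibrium.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $\ell_t=\min_Z\Lambda_t$. Since $g_t'-g_t=Sd_t^1$, we have $s_t=Sy_t^1$ for all $t$.

\medskip\noindent{\bf 1$^0$.} Fix $t$, and put $W=\Lambda_{t-1}-\ell_{t-1}$, $W'=W(p_t')$, $W''=W(p_t'')$. Then $W\ge0$ on $Z$ and $W(p_t)\le\delta$. For $p=(x,u^1,u^2)\in Z$,
\begin{equation}\label{split}
\Lambda_t(p)-\ell_{t-1}=\Big[\tfrac12W(p)+\gamma\ip{g_t'}{x}\Big]+\Big[\tfrac12W(p)-\tfrac{\sigma_t}4\sum_i\ip{u^i}{d_t^i}\Big].
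\end{equation}
By the definitions of $p_t''$ and $p_t'$,
\begin{align*}
\tfrac12W(p)+\gamma\ip{g'_t}{x}&\ge\tfrac12W''+\gamma\ip{g_t'}{x_t''}-\tfrac\delta2,\\
\gamma\ip{g_t}{x_t''-x_t'}&\ge\tfrac14(W'-W'')-\tfrac\delta4 .
\end{align*}
Further, $\ip{g_t'}{x_t''}=\ip{g_t'}{x_t'}+\ip{Sd_t^1}{d_t^2-d_t^1}+\ip{g_t}{x_t''-x_t'}$. So the first bracket in (\ref{split}) is at least
\[
\gamma\ip{g_t'}{x_t'}+\gamma\ip{Sd_t^1}{d_t^2-d_t^1}+\tfrac14(W'+W'')-\tfrac34\delta .
\]
The function $W$ is nonnegative and differs from $\omega(x,u^1)+\omega(x,u^2)$ by an affine function. Applying (\ref{tri}) to the triples $p_t,p,p_t'$ and $p_t,p,p_t''$, we get
\[
|\ip{u^1-u^1_t}{d_t^1}|\le\delta+W(p)+W',\qquad|\ip{u^2-u^2_t}{d_t^2}|\le\delta+W(p)+W''.
\]
So the second bracket in (\ref{split}) is at least $-\frac{\sigma_t}4\sum_i\ip{u_t^i}{d_t^i}-\frac14(W'+W'')-\frac\delta2$. Adding the two bounds and minimizing over $p$,
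\begin{equation}\label{step}
\ell_t-\ell_{t-1}\ge\gamma\ip{g_t'}{x_t'}+\gamma\ip{Sd_t^1}{d_t^2-d_t^1}-\tfrac{\sigma_t}4\sum_i\ip{u_t^i}{d_t^i}-2\delta .
\end{equation}

\noindent{\bf 2$^0$.} Put $\Pi_t=\ip{Sy_t^1}{y_t^2-y_t^1}$ and $Y_t=\|y_t^1\|+\|y_t^2\|$, so that $|\Pi_t|\le LY_t^2$. Expanding $\Pi_t-\Pi_{t-1}$, we see that the right hand side of (\ref{step}) equals
\[
\gamma\ip{g_t'}{x_t'}+\gamma(\Pi_t-\Pi_{t-1})-\sigma_tr_t-2\delta .
\]
Since $\sigma_tr_t\le0$ and $2N\delta=\Omega$, summation gives, for $t\le N$,
\[
\ell_t-\ell_0\ge\gamma\sum_{\tau\le t}\ip{g'_\tau}{x'_\tau}-\gamma LY_t^2-\Omega .
\]
Now take any $x\in X$, and take $u^i\in B_*$ with $\ip{u^i}{y_t^i}=\|y^i_t\|$. Evaluating $\Lambda_t$ at $(x,u^1,u^2)$ gives $\ell_t-\ell_0\le\gamma\ip{G_t}x-\frac14Y_t+2\Omega$. Therefore
\begin{equation}\label{regret}
\gamma\sum_{\tau\le t}\ip{g'_\tau}{x'_\tau-x}+\tfrac14Y_t\le3\Omega+\gamma LY_t^2\qquad\forall x\in X.
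\end{equation}

\noindent{\bf 3$^0$.} We have $\widehat x_\tau-\underline x_\tau=d^1_\tau/\tau$ and $\|d_\tau^1\|\le2$. Smoothness and convexity of $\psi$ give, for $x\in X$,
\begin{align*}
\tau\psi(\widehat x_\tau)&\le\tau\psi(\underline x_\tau)+\ip{\nabla\psi(\underline x_\tau)}{x'_\tau-x_\tau}+2M/\tau,\\
(\tau-1)\psi(\widehat x_{\tau-1})+\psi(x)&\ge\tau\psi(\underline x_\tau)+\ip{\nabla\psi(\underline x_\tau)}{x-x_\tau},
\end{align*}
where the term with $\widehat x_0$ is absent. Subtracting and summing over $\tau\le t$,
\[
t\,[\psi(\widehat x_t)-\psi(x)]\le\sum_{\tau\le t}\ip{\nabla\psi(\underline x_\tau)}{x'_\tau-x}+2M\ln(eN).
\]
By monotonicity, $t\ip{H(x)}{\widehat x_t-x}\le\sum_{\tau\le t}\ip{H(x'_\tau)}{x'_\tau-x}$. Since $2\gamma M\ln(eN)\le\Omega$, relation (\ref{regret}) yields
\begin{equation}\label{final}
\gamma t\,\epsilon(\widehat x_t)+\tfrac14Y_t\le4\Omega+\gamma LY_t^2,\qquad1\le t\le N.
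\end{equation}

\noindent{\bf 4$^0$.} We show by induction that $Y_t\le32\Omega$. This holds for $t=0$. If it holds for $t-1$, then $Y_t\le32\Omega+4\le36\Omega$, because $\Omega\ge1$. Hence $\gamma LY_t\le1/8$, and (\ref{final}) implies
\[
\gamma t\,\epsilon(\widehat x_t)+\tfrac18Y_t\le4\Omega .
\]
As $\epsilon(\widehat x_t)\ge0$, we get $Y_t\le32\Omega$, which completes the induction. For $t=N$ the last display gives $\epsilon(\widehat x_N)\le4\Omega/(\gamma N)$, which is (\ref{rate}). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:burk}}\label{app:burk}
Let $\omega_0=\omega/16$. By (\ref{burk}) with $k=0$, $\phi$ is concave in $z$. So $\omega_0$ is convex and lower semicontinuous. Let $\alpha\le\phi(z,y)-\|y\|\le\alpha+\Delta$. Then $-\alpha-\Delta\le\omega_0\le-\alpha$ on $P\times B_*$, where the lower bound comes from $y=0$.

Let $p=(z,u)$, $q=(h,v)$, $q'=(h',v')$ be as in (\ref{par}), and let $\lambda=\pm1$ satisfy $\lambda\ip v{h'}=|\ip v{h'}|$. Fix $y\in E$. By (\ref{burk}), on the square $[-1,1]^2$ the Laplacian of the function
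\[
(s,t)\mapsto\phi(z+sh+th',\,y+s\lambda h')
\]
is at most $[\mathfrak a(h')-\mathfrak a(h)]-\mathfrak a(h')\le0$. Hence its mean over the unit circle is at most $\phi(z,y)$. The mean of $\ip{u+sv+tv'}{y+s\lambda h'}$ over this circle is $\ip uy+\frac12|\ip v{h'}|$. Taking the supremum over $y$, we see that the mean of $\omega_0(p+sq+tq')$ over the circle is at least $\omega_0(p)+\frac12|\ip v{h'}|$.

A point $(s,t)$ is the convex combination of the points $(\pm1,\pm1)$ with weights $(1\pm s)(1\pm t)/4$, and each weight has mean $1/4$ over the circle. By convexity, the mean of $\omega_0(p+sq+tq')$ is therefore at most $\frac14\sum\omega_0(p\pm q\pm q')$. Thus $2\omega_0$ satisfies (\ref{par}), and Lemma \ref{lem:par} applies. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:umd}}\label{app:umd}
{\bf 1$^0$.} Let $\varepsilon_1,\varepsilon_1',\varepsilon_2,\varepsilon_2',\dots$ be independent random signs. For $p\in2B\times2B_*$, consider all finite processes
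\[
p_0=p,\qquad p_t=p_{t-1}+\varepsilon_t(h_t,v_t)+\varepsilon'_t(h'_t,v'_t)
\]
which stay in $2B\times2B_*$ and in which $h_t,v_t,h_t',v_t'$ depend only on the signs with indices less than $t$. Let $J(p)$ be the supremum of $\bE\sum_t|\ip{v_t}{h_t'}|$ over these processes.

Let $\lambda_t$ be further independent random signs. Fix a realization of the process, and let $\tau_t=\pm1$ be the sign of $\ip{v_t}{h_t'}$. Multiplying the $\lambda_t$ by fixed signs does not change their distribution, so
\[
\sum_t|\ip{v_t}{h_t'}|=\bE_\lambda\Big\langle\sum_t\lambda_t\tau_tv_t,\sum_t\lambda_th'_t\Big\rangle
\le\tfrac12\bE_\lambda\Big\|\sum_t\lambda_t\varepsilon_tv_t\Big\|_*^2+\tfrac12\bE_\lambda\Big\|\sum_t\lambda_t\varepsilon'_th'_t\Big\|^2 .
\]
Now fix $\lambda$. The sequence $\varepsilon_1h_1,\varepsilon_1'h_1',\varepsilon_2h_2,\dots$ is a martingale difference sequence whose sum has norm at most 4. By (\ref{umd}) with multipliers $0,\lambda_1,0,\lambda_2,\dots$, we have $\bE\|\sum_t\lambda_t\varepsilon_t'h_t'\|^2\le16\beta^2$. The same argument in the conjugate norm bounds the other sum. Thus $0\le J\le16\beta^2$.

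Making one step and continuing with nearly optimal processes, we obtain
\[
J(p)\ge|\ip v{h'}|+\tfrac14\sum_{\pm,\pm}J(p\pm q\pm q').
\]
So $-J$ satisfies (\ref{par}). Taking $q'=0$ shows that $-J$ is midpoint convex. Being bounded, it is convex and continuous on the interior of its domain, which contains $B\times B_*$. By Lemma \ref{lem:par}, the restriction of $-8J$ is a coupling function, and its size is at most $128\beta^2$.

\medskip\noindent{\bf 2$^0$.} Conversely, let $\omega$ be a coupling function of size $\Omega$. Let $p\pm q\in B\times B_*$, with $q=(h,v)$. On the segment $[p-q,p+q]$, let $W\ge0$ be $\omega$ minus an affine function supporting it at $p$. By (\ref{tri}) for the triple $p-q,\,p+q,\,p+q$, we have $4|\ip vh|\le W(p-q)+2W(p+q)$. Hence
\begin{equation}\label{twopoint}
|\ip vh|\le\tfrac12[\omega(p+q)+\omega(p-q)]-\omega(p).
\end{equation}
Given $\{f_t\}$ and $\{\lambda_t\}$, put $F=\sum_t\lambda_t(f_t-f_{t-1})$. Choose a random $g\in B_*$ with $\ip gF=\|F\|$, and let $g_t$ be its conditional expectations in the same dyadic filtration. Then
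\[
\bE\|F\|=\sum_t\lambda_t\,\bE\ip{g_t-g_{t-1}}{f_t-f_{t-1}}\le\sum_t\bE\big[\omega(f_t,g_t)-\omega(f_{t-1},g_{t-1})\big]\le\Omega
\]
by (\ref{twopoint}). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:nuc}}\label{app:nuc}
Let $\nu=2n$, $r=\lceil\log_2\nu\rceil+2$ and $\kappa=2r$. In 1$^0$--3$^0$ all matrices are real symmetric. Let $\mathcal Z$ be the set of $\nu\times\nu$ matrices $z$ with $z\succeq I/\nu$ and $\Tr z\le2$. For $\nu\times\nu$ matrices $z,y$ put
\[
R(z,y)=\begin{bmatrix}z&y\\y&-z\end{bmatrix},\qquad\rho(z,y)=\tfrac12\|R(z,y)\|_\nuc,
\]
and for $z\succ0$ put $\mathcal E(z)=\Tr(z\ln z-z)$. We shall apply Lemma \ref{lem:burk} with $P=\mathcal Z^m$, the norm $\max_j\|y_j\|_\nuc$, and
\begin{equation}\label{nucphi}
\phi(z,y)=\frac1\eta\ln\sum_{j=1}^m\exp\big\{\eta\,[\rho(z_j,y_j)-4\kappa\,\mathcal E(z_j)]\big\},\qquad\eta=\frac1{36\kappa^3}.
\end{equation}
For a matrix $D\succ0$ with eigenvalues $\lambda_i$, define the quadratic form
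\[
\mathcal Q_D(h)=\max_{C=C^T}\big[2\Tr(hC)-\Tr(DC^2)\big]=\sum_{i,j}\frac{2h_{ij}^2}{\lambda_i+\lambda_j},
\]
with entries taken in an eigenbasis of $D$. If $D\preceq\kappa D'$, then $\mathcal Q_{D'}\le\kappa\mathcal Q_D$. Taking $C$ proportional to ${\rm sign}(h)$ shows that
\begin{equation}\label{pinsker}
\|h\|_\nuc^2\le2\mathcal Q_z(h)\qquad\forall z\in\mathcal Z .
\end{equation}

\noindent{\bf 1$^0$.} Fix $z\in\mathcal Z$ and $y$. Put $R=R(z,y)$, $|R|=(R^2)^{1/2}$ and $\bar z=\Diag\{z,z\}$. We claim that $R$ is nonsingular and
\begin{equation}\label{kato}
\bar z\preceq\kappa|R|.
\end{equation}
With $U=\Diag\{I,-I\}$ we have $UR+RU=2\bar z$. So for every vector $e$,
\begin{equation}\label{accr}
\ip{\bar ze}e=\ip{Ue}{Re}\le\|e\|_2\|Re\|_2 .
\end{equation}
In particular, all eigenvalues of $|R|$ are at least $1/\nu$.

Let $P_i$, $1\le i<r$, be the spectral projector of $|R|$ for the interval $[2^{i-1}/\nu,2^i/\nu)$, and let $P_r$ be the one for $[2^{r-1}/\nu,\infty)$. For $e$ in the range of $P_i$ we have $\ip{\bar ze}e\le2\ip{|R|e}e$. For $i<r$ this follows from (\ref{accr}). For $i=r$ it follows from $\bar z\preceq2I$ and $2^{r-1}/\nu\ge2$. By the Cauchy inequality, for arbitrary $e$,
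\[
\ip{\bar ze}e\le r\sum_i\ip{\bar zP_ie}{P_ie}\le2r\ip{|R|e}e,
\]
which is (\ref{kato}).

\medskip\noindent{\bf 2$^0$.} Since $R$ is nonsingular, $\rho$ is smooth near $(z,y)$. Let $\mu_i$ be the eigenvalues of $R$, and let $F=R(h,k)$, written in an eigenbasis of $R$. Below, derivatives are taken along $(h,k)$. The standard formula for the second derivative of a trace function and (\ref{kato}) give
\[
D^2\rho=\frac12\sum_{i,j:\,\mu_i\mu_j<0}\frac{2F_{ij}^2}{|\mu_i|+|\mu_j|}\le\frac12\mathcal Q_{|R|}(F)\le\frac\kappa2\mathcal Q_{\bar z}(F)=\kappa\,[\mathcal Q_z(h)+\mathcal Q_z(k)].
\]
The same formula gives $D^2\mathcal E\ge\mathcal Q_z(h)$, because $\frac{\ln s-\ln t}{s-t}\ge\frac2{s+t}$ for $s,t>0$. Hence $\phi_0=\rho-4\kappa\mathcal E$ satisfies
\[
D^2\phi_0\le\kappa\mathcal Q_z(k)-3\kappa\mathcal Q_z(h).
\]
Next, $\rho$ is a norm and $\rho(h,k)\le\|h\|_\nuc+\|k\|_\nuc$. Also $\nabla\mathcal E(z)=\ln z$ has spectral norm at most $\ln\nu\le\kappa/2$. So $|D\phi_0|\le3\kappa^2(\|h\|_\nuc+\|k\|_\nuc)$, and by (\ref{pinsker}),
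\[
\eta(D\phi_0)^2\le\kappa\,[\mathcal Q_z(h)+\mathcal Q_z(k)].
\]
By (\ref{soft}), the function (\ref{nucphi}) satisfies (\ref{burk}) with $\mathfrak a(h)=2\kappa\sum_j\pi_j\mathcal Q_{z_j}(h_j)$.

\medskip\noindent{\bf 3$^0$.} For $z\in\mathcal Z$ we have $|\rho(z,y)-\|y\|_\nuc|\le2$ and $|\mathcal E(z)|\le2(1+\ln\nu)\le\kappa$. So we can take $\Delta=4+8\kappa^2+36\kappa^3\ln m$. By Lemma \ref{lem:burk}, there is a function of size at most $16\Delta$ which couples $\mathcal Z^m$ with $\{u:\sum_j\|u_j\|_{2,2}\le1\}$.

\medskip\noindent{\bf 4$^0$.} Let $A$ map a symmetric $\nu\times\nu$ matrix to twice its upper right $n\times n$ block. Then $A^*u=\bigl[\begin{smallmatrix}0&u\\u^T&0\end{smallmatrix}\bigr]$ has the same spectral norm as $u$. The convex set $A\mathcal Z$ contains the unit nuclear norm ball of $\bR^{n\times n}$: for unit vectors $b,c$, the matrix $I/\nu+\frac12[b;c][b;c]^T\in\mathcal Z$ is mapped to $bc^T$. It remains to use the rule of linear substitution, with $A$ applied to each of the $m$ blocks. \hfill$\square$

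\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}
{\bf 1$^0$.} Given $e_1,\dots,e_T\in\bR^n$ and $\lambda>0$, put $\alpha_t(x)=\ip{e_t}x$ and
\[
H(x)=Sx-\lambda e_1,\qquad Sx=\sum_{t<T}\big[\alpha_{t+1}(x)e_t-\alpha_t(x)e_{t+1}\big].
\]
Then $\ip{Sx}{x'}=\mathfrak b(\alpha(x),\alpha(x'))$, where $\mathfrak b(\alpha,\alpha')=\sum_{t<T}(\alpha_{t+1}\alpha'_t-\alpha_t\alpha'_{t+1})$ is skew-symmetric. The hard operator will be a fixed positive multiple of $H$.

Let $x_1,\dots,x_{T-1}$ be the points queried by the method, and let $x_T=\widehat x$. We choose $e_t$ after $x_t$ is known, orthogonal to $x_1,\dots,x_t$. Then $H(x_t)$ depends only on $e_1,\dots,e_t$. So the queries can be answered as they come, consistently with the final operator.

Let $\mathbf 1\in\bR^T$ be the all-ones vector. Since $\alpha_T(\widehat x)=0$, we have $\mathfrak b(\mathbf 1,\alpha(\widehat x))=\alpha_1(\widehat x)$. Consequently, if $x\in X$ and $\alpha(x)=\lambda\mathbf 1+\zeta$, then
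\begin{equation}\label{gaplow}
\epsilon(\widehat x)\ge\ip{H(x)}{\widehat x-x}=\lambda\alpha_1(x)+\mathfrak b(\zeta,\alpha(\widehat x)).
\end{equation}

\noindent{\bf 2$^0$.} To prove (i), take $T$ disjoint blocks of $T+1$ coordinates. Choose $e_t$ supported on block $t$, with $\|e_t\|_*=1$. Then $\|\alpha(x)\|_p\le\|x\|_p$ and
\[
|\mathfrak b(\alpha,\alpha')|\le2\|\alpha\|_2\|\alpha'\|_2\le2T^{1-2/p}\|\alpha\|_p\|\alpha'\|_p .
\]
For $\lambda=T^{-1/p}$ there is $x\in X$ with $\alpha(x)=\lambda\mathbf 1$. By (\ref{gaplow}), $\epsilon(\widehat x)\ge T^{-2/p}$. Dividing $H$ by $2T^{1-2/p}$ proves (i).

\medskip\noindent{\bf 3$^0$.} To prove (ii), consider the rooted tree of depth $T$ in which every inner node has $n$ children. It has at most $2n^T$ non-root nodes. To the children of each inner node, independently, assign the vectors $c_\mu$ of a uniformly random orthonormal basis of $\bR^n$.

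Let $\theta=1/(40T^2)$. For distinct non-root nodes, ${\rm Prob}\{|\ip{c_\mu}{c_{\mu'}}|>\theta\}\le2e^{-n\theta^2/2}$ by the standard bound on spherical caps. Since $n\theta^2\ge6.25\,T\ln n$, we have $4n^{2T}e^{-n\theta^2/2}<1$. We may therefore fix the vectors so that all these inner products are at most $\theta$ in magnitude.

For a non-root node $\mu$, let $x^\mu$ be the sum of the vectors along the path from the root to $\mu$. Let $X$ be the convex hull of all $\pm x^\mu$. This symmetric polytope contains a basis, so it is the unit ball of a norm. It does not depend on the method.

\medskip\noindent{\bf 4$^0$.} Let $\mu_0$ be the root. When $x_t$ is known, choose a child $\mu_t$ of $\mu_{t-1}$ such that the projection of $c_{\mu_t}$ onto the span of $x_1,\dots,x_t$ has Euclidean norm at most $\sqrt{T/n}\le\theta$. Such a child exists, since the squared norms of the $n$ projections sum to at most $T$. Let $e_t$ be $c_{\mu_t}$ minus this projection.

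Then $\ip{e_t}{c_\mu}$ is within $2\theta$ of 1 when $\mu=\mu_t$, and within $2\theta$ of 0 otherwise. Hence for every $\mu$,
\[
\alpha(x^\mu)=\mathbf 1_s+\zeta,\qquad\|\zeta\|_1\le2T^2\theta=\tfrac1{20}.
\]
Here $s$ is the number of nodes $\mu_1,\dots,\mu_T$ on the path to $\mu$, and $\mathbf 1_s$ consists of $s$ ones followed by zeros. In particular, $\|\alpha(x)\|_\infty\le21/20$ on $X$.

Direct computation gives $|\mathfrak b(\mathbf 1_s,\mathbf 1_{s'})|\le1$, and always $|\mathfrak b(\zeta,\alpha)|\le2\|\zeta\|_1\|\alpha\|_\infty$. So for all points $x,x'$ of the form $\pm x^\mu$, and hence for all $x,x'\in X$,
\[
|\ip{Sx}{x'}|\le1+2\cdot\tfrac1{20}\cdot\tfrac{21}{20}+2\cdot\tfrac1{20}<\tfrac54 .
\]
Take $\lambda=1$ and $x=x^{\mu_T}$ in (\ref{gaplow}). We get $\epsilon(\widehat x)\ge\frac{19}{20}-2\cdot\frac1{20}\cdot\frac{21}{20}>\frac34$. Multiplying $H$ by $4/5$ proves (ii). \hfill$\square$

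\end{document}
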